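\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\fl}{f{}l}
\DeclareMathOperator{\sign}{sign}
\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\uw}{\bm u_{\mathrm w}}
\newcommand*{\um}{\bm u_{\mathrm m}}
\newcommand*{\ulow}{\bm u_{\ell}}
\newcommand*{\ua}{\bm u_{\mathrm a}}
\newcommand*{\ga}{\gamma^{\mathrm a}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LLhat}{\widehat{\mathcal{L}}}
\newcommand{\UUhat}{\widehat{\mathcal{U}}}

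\title{Cyclic splitting in Ozaki matrix multiplication and application to componentwise stable block LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known componentwise error bounds for Ozaki matrix multiplication, and for block LU factorization built on it, require a number of low-precision products that grows with the spread of the exponents in the data.
We remove this dependence for floating point kernels that add by rounding to nearest or by aligned truncation, provided that no overflow or underflow occurs in the kernel.
The method groups the digits of the entries by their position modulo a fixed period.
If the normwise criterion of Carson and Ma asks for \(d_0\) splits at a tolerance \(\varepsilon\) below the unit roundoff of the accumulator, then \((d_0+2)^2\) products give the componentwise bound \(\varepsilon\abs{X}\abs{Y}\).
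A modular variant needs only \(O(\log(k/\varepsilon)/\beta)\) products with \(\beta\)-bit significands and inner dimension \(k\), when enough \(\beta\)-bit moduli exist.
We also give explicit counts for kernels with a finite exponent range.
For example, \(360\) products with BF16 operands and truncating FP32 accumulation cover FP64 operands of any exponent spread when \(k\leq256\).
Under the same assumptions, block LU is componentwise backward stable with parameters fixed in advance and with no fallback to ordinary matrix multiplication, and its error bound no longer multiplies \(\varepsilon\) by the number of block steps.
These are worst-case guarantees; on well-scaled data the existing schemes remain cheaper.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Accelerators multiply low-precision matrices far faster than double-precision ones.
The Ozaki scheme~\cite{Ozaki2012} can exploit this gap, because it writes an accurate product \(XY\) as a sum of products of matrices with short significands.
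It has been adapted to floating point Tensor Cores~\cite{Ozaki2020} and to integer units~\cite{OOY2024}.
The Ozaki-II scheme~\cite{OUI2025} uses the Chinese remainder theorem to make the number of products linear, rather than quadratic, in the number of retained bits.

In all of these schemes, the entries in a row of a split of \(X\), or in a column of a split of \(Y\), share one scale.
This makes the low-precision products exact, but it ties the error to the largest entries of the rows and columns.
The classical bound
\begin{equation} \label{eq:goal}
    \abs{\hat C-XY}\leq\varepsilon\abs{X}\abs{Y}
\end{equation}
then costs extra splits, and their number depends on the data.
This dependence is analyzed in~\cite{ADFMT2025} for integer slices and in~\cite{UOI2026} for Ozaki-II.
Schwarz et al.~\cite{SABB2026} measure it by the exponent span capacity and revert to native FP64 when it is too large.
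Brower, Caday, and Gunnels~\cite{BCG2026} sharpen this measure and show that about \(\log_2(\norm{x}_\infty\norm{y}_\infty/\abs{x}\trans\abs{y})\) extra bits suffice for an inner product \(x\trans y\).
Johansson~\cite{Johansson2019} partitions the matrices into blocks of comparable magnitudes, again in a data-dependent way.
Multiword arithmetic~\cite{FHLMM2023} has the opposite properties.
Every entry keeps its own exponent and~\eqref{eq:goal} holds at a fixed cost, but \(\varepsilon\) cannot be smaller than the unit roundoff of the accumulator; see also~\cite[Section~2.2]{OOY2024}.

The starting point of this work is the analysis of block LU with floating point Ozaki updates by Carson and Ma~\cite{CM2026}.
For normwise stability, they show that one split count \(d_0\), which depends only on the block size and the tolerance, serves the whole factorization.
Their componentwise result~\cite[Theorem~5]{CM2026} is weaker in two respects.
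First, the split count is selected from the data at every step, and an update is carried out by ordinary matrix multiplication if the count exceeds a prescribed maximum.
The theorem therefore does not guarantee that any work is done in low precision.
Second, the constant in the error bound for block column \(i\) exceeds \(18(i-2)\varepsilon\).
Their subsequent treatment of Ozaki-II~\cite{CM2026b} also selects the number of products from the data.

We show that, on a floating point kernel, componentwise stability can also be obtained with a fixed number of splits.
We cut every entry into digits on one common grid and put a digit into split \(r\) if its position is congruent to \(r\) modulo \(d\).
The terms of an inner product of two such splits fall on widely separated levels.
The kernel adds the terms on the highest occupied level exactly, and all other terms are negligible relative to \(\abs{X}\abs{Y}\).
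The split products are thus no longer error-free, but the kernel finds the appropriate scale for each output entry by itself.
For inner dimension \(k\) and \(\beta\)-bit digits, and barring overflow and underflow in the working precision, we prove the following.
\begin{enumerate}
\item Suppose that the kernel adds, in any order, by rounding to nearest or by aligned truncation, and that it does not overflow or underflow.
Under the normwise hypotheses of~\cite{CM2026}, with \(\varepsilon\) at most the unit roundoff of the accumulator, at most \((d_0+2)^2\) products give~\eqref{eq:goal} for all \(X\) and \(Y\) (Theorem~\ref{thm:direct} and Corollary~\ref{cor:direct}).
The normwise strategy itself uses \(d_0(d_0+1)/2\) products.
\item On the same kernels, if \(\beta\geq6\) and \(\log_2(8k^2/\varepsilon)\leq0.4\cdot2^\beta\), then \(16\lceil\log_2(8k^2/\varepsilon)/(\beta-1)\rceil\) products give~\eqref{eq:goal}, up to the rounding errors in a final sum of \(16\) terms (Theorem~\ref{thm:modular} and Corollary~\ref{cor:modular}).
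This variant also covers kernels with a finite exponent range, at an explicit additional cost for very wide data.
\item With either product, block LU is componentwise backward stable with no data-dependent selection and no fallback, and \(\varepsilon\) enters the bound only once (Theorem~\ref{thm:lu}).
With recursive panels and logarithmically many guard bits in the entrywise additions, the componentwise backward error is at most about three unit roundoffs, whatever the dimensions (Theorem~\ref{thm:lu-recursive}).
\end{enumerate}
To our knowledge, no earlier Ozaki-type scheme achieves~\eqref{eq:goal} with a number of products that is polylogarithmic in \(k/\varepsilon\) and independent of the data, even when the exponent range is unlimited.
Proposition~\ref{prop:example} shows that no selection rule can achieve this for the splitting used in~\cite{CM2026}.
We stress that the absence of overflow and underflow in the kernel is a stronger requirement here than in~\cite{CM2026}, because our splits make use of the exponent field.
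For this reason Section~\ref{subsec:modular} treats finite exponent ranges explicitly.

Several ingredients are known.
Bins on a fixed exponent grid are used in accurate and reproducible summation~\cite{Malcolm1971,DN2015}.
Reading the largest exponent sum from an ordinary matrix product goes back to Yuval~\cite{Yuval1976}.
The closest use of this idea is the binned estimator of~\cite[Section~4.1.2]{BCG2026}, which runs on BF16 Tensor Cores and serves to choose a fixed-point bit count.
Our use of residues follows Ozaki-II~\cite{OUI2025}.
What is new is the cyclic grouping, which allows the leading levels to deliver the accurate product itself.

Section~\ref{sec:preliminary} recalls the fast Ozaki scheme and states our model of the kernel.
Section~\ref{sec:gemm} analyzes cyclic splitting for matrix multiplication, and Section~\ref{sec:lu} applies it to block LU.
Section~\ref{sec:examples} gives a constructed example and parameters for double precision.

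Absolute values and inequalities between matrices are meant entrywise.
All formats are binary, and \(\mathbb F\) is the working format.
The unit roundoffs of the working, medium, and low precisions are \(\uw\leq\um\leq\ulow\), and \(M:=\log_2\um^{-1}\).
Operations outside the kernel round to nearest and are assumed throughout not to overflow or underflow.
We write \(\gamma_j=j\uw/(1-j\uw)\), assuming \(j\uw<1\), and use the inequality \(\gamma_i+\gamma_j+\gamma_i\gamma_j\leq\gamma_{i+j}\) from~\cite[Lemma~3.3]{Higham2002}.
Some entrywise additions may use a precision \(\ua\leq\uw\), with constants \(\ga_j\); unless stated otherwise, \(\ua=\uw\).
Subscripts on calligraphic letters are block indices.

\section{The Ozaki matrix multiplication}
\label{sec:preliminary}

Let \(X\in\mathbb F^{m\times k}\) and \(Y\in\mathbb F^{k\times n}\).
We fix an integer \(\beta\geq1\) such that
\begin{equation} \label{eq:beta}
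    k4^\beta\leq\um^{-1},\qquad 2^\beta\leq\ulow^{-1},
\end{equation}
and put \(\theta:=2^{-\beta}\).
In particular, \(k\um\leq1/4\).

\subsection{Fast Ozaki scheme}
\label{subsec:fast}

The scheme of~\cite{Ozaki2020} splits each row of \(X\) and each column of \(Y\) as follows.
Let \(v\) be the current residual of the vector, let \(2^c\) be the smallest power of two with \(2^c\geq\norm{v}_\infty\), and put \(\sigma=\theta2^c/\uw\).
The next split has entries \(\fl(\fl(v_l+\sigma)-\sigma)\) and is subtracted from \(v\).
A zero residual gives zero splits.
With \(d\) splits, the scheme adds the \(d(d+1)/2\) products of the \(r\)th split of \(X\) and the \(s\)th split of \(Y\) for which \(r+s\leq d+1\).

By~\cite[Theorem~1]{CM2026}, the error in entry \((i,j)\) is at most \(\varepsilon\norm{X_{i,:}}_2\norm{Y_{:,j}}_2\) if the split count \(d_0\) satisfies
\begin{equation} \label{eq:normwise}
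    4k(d_0+1)\theta^{d_0}\leq\frac\varepsilon2,\qquad
    \gamma_{d_0(d_0+1)/2}\,\kappa_{\rm sp}^2\leq\frac\varepsilon2,\qquad
    \kappa_{\rm sp}:=\frac{3+\theta}{1-\theta}.
\end{equation}
The componentwise criterion of~\cite{CM2026} replaces the first condition by \(k(d+1)\theta^d\leq\varepsilon\xi/2\).
Here \(\xi\) is a number with
\begin{equation} \label{eq:xi}
    \abs{X}\abs{Y}\geq\xi\,\widetilde x\widetilde y\trans,
\end{equation}
where \(\widetilde x_i\) and \(\widetilde y_j\) are \(\norm{X_{i,:}}_\infty\) and \(\norm{Y_{:,j}}_\infty\) rounded up to powers of two.
Even the best such \(\xi\) can be arbitrarily small or zero.

\subsection{Model of the low-precision kernel}
\label{subsec:model}

By the \emph{kernel} we mean the routine that multiplies two low-precision matrices with medium-precision accumulation.
Our operands have at most \(\beta\) significant bits, so their scalar products are medium-precision numbers by~\eqref{eq:beta}.
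We assume that the kernel forms these products exactly and adds them along an arbitrary rooted tree.
Every internal node has at least two inputs and is one of the following.
\begin{itemize}
\item A \emph{nearest adder} rounds the exact sum of its inputs to a nearest medium-precision number, with any rule for ties.
\item A \emph{truncating adder} whose largest input has modulus in \([2^e,2^{e+1})\) first truncates every input toward zero to a multiple of a power of two \(\omega\), where
\begin{equation} \label{eq:omega}
    2^{e-2}\um\leq\omega\leq2^{e+1}\um.
\end{equation}
It then adds exactly and truncates the sum toward zero to the medium precision.
It returns zero if all inputs vanish.
\end{itemize}
Nearest adders cover conventional matrix multiplication in IEEE arithmetic, with or without fused multiply--add.
Truncating adders, with up to three extra alignment bits, are modeled on the behavior of Tensor Cores reported in~\cite{FHMP2021}.
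Whether a particular device and library conform to the model has to be checked separately.

\section{Cyclic splitting in Ozaki multiplication}
\label{sec:gemm}

Fix a digit width \(w\geq1\) and a period \(d\geq3\).
A nonzero \(x\in\mathbb F\) has a unique finite expansion
\[
    x=\sign(x)\sum_{e\leq e_*}f_e2^{we},\qquad f_e\in\{0,\ldots,2^w-1\},\qquad f_{e_*}\neq0.
\]
For \(r=0,\ldots,d-1\), let \(e\) be the unique integer with \(e_*-d<e\leq e_*\) and \(e\equiv r\pmod d\), and define
\[
    x^{(r)}:=\sign(x)f_e2^{we}.
\]
For \(x=0\), put \(x^{(r)}=0\).
Applying this to every entry gives the \emph{cyclic splits} \(X^{(r)}\) and \(Y^{(s)}\).

Fix \(r\), \(s\), and an entry \((i,j)\).
By construction,
\begin{equation} \label{eq:digits}
    X^{(r)}_{il}=c_l2^{w(r+da_l)},\qquad Y^{(s)}_{lj}=c'_l2^{w(s+da'_l)},
\end{equation}
with integer \emph{digits} \(\abs{c_l},\abs{c'_l}<2^w\) and integer \emph{levels} \(a_l,a'_l\).
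A zero digit is assigned level zero.
If some \(c_lc'_l\) is nonzero, define
\begin{equation} \label{eq:leading}
    \tau:=\max_{c_lc'_l\neq0}(a_l+a'_l),\qquad
    S:=\sum_{a_l+a'_l=\tau}c_lc'_l,\qquad
    g:=2^{w(r+s+d\tau)},\qquad
    T^{(r,s)}_{ij}:=Sg.
\end{equation}
Otherwise, put \(T^{(r,s)}_{ij}:=0\).
We call \(T^{(r,s)}\) the \emph{leading part} of \(X^{(r)}Y^{(s)}\).
Note that \(\tau\) varies with \((i,j)\).
We first show that the leading parts determine \(XY\) accurately, and then give two ways to obtain them from the kernel.

\subsection{Bound on the truncation error}

\begin{lemma} \label{lem:trunc}
Let \(\zeta:=2^{-(d-2)w}\).
The cyclic splits satisfy
\begin{equation} \label{eq:mass}
    \sum_{r,s}\abs{T^{(r,s)}}\leq\sum_{r,s}\abs{X^{(r)}}\abs{Y^{(s)}}\leq\abs{X}\abs{Y}
\end{equation}
and
\begin{equation} \label{eq:trunc}
    \Bigl\lvert\sum_{r,s}T^{(r,s)}-XY\Bigr\rvert\leq k\zeta\abs{X}\abs{Y}.
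\end{equation}
\end{lemma}

\begin{proof}
The splits of \(x\) are its \(d\) leading digits, and none has the opposite sign to \(x\).
Hence \(\sum_r\abs{x^{(r)}}\leq\abs{x}\), which gives the second inequality in~\eqref{eq:mass}.
The first holds because \(T^{(r,s)}_{ij}\) is a partial sum of the terms of \((X^{(r)}Y^{(s)})_{ij}\).

The discarded digits of \(x\) amount to less than \(2^{w(e_*-d+1)}\leq2^{-(d-1)w}\abs{x}\leq\zeta\abs{x}/2\).
Thus \(\bar X=\sum_rX^{(r)}\) and \(\bar Y=\sum_sY^{(s)}\) satisfy
\begin{equation} \label{eq:input-trunc}
    \abs{\bar X\bar Y-XY}\leq\abs{\bar X-X}\abs{Y}+\abs{\bar X}\abs{\bar Y-Y}\leq\zeta\abs{X}\abs{Y}.
\end{equation}

Now fix \(r,s,i,j\) such that some \(c_lc'_l\) is nonzero.
Let \(\lambda\) be the sum of \(\abs{X^{(r)}_{il}Y^{(s)}_{lj}}\) over the indices with \(a_l+a'_l<\tau\).
There are at most \(k-1\) such terms, and each is at most \(2^{2w}2^{-dw}g=\zeta g\).
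Moreover, at least one term on level \(\tau\) is a nonzero multiple of \(g\).
Therefore,
\begin{equation} \label{eq:lambda}
    \lambda\leq(k-1)\zeta g,\qquad g\leq(\abs{X^{(r)}}\abs{Y^{(s)}})_{ij}.
\end{equation}
It follows that \(\abs{T^{(r,s)}-X^{(r)}Y^{(s)}}\leq(k-1)\zeta\abs{X^{(r)}}\abs{Y^{(s)}}\); this is trivial for entries in which all terms vanish.
Summing over \(r,s\) and using~\eqref{eq:mass} and~\eqref{eq:input-trunc} proves~\eqref{eq:trunc}.
\end{proof}

\subsection{Componentwise stability with \(d^2\) products}
\label{subsec:direct}

The standard error bound for summation would allow an error of order \(\um\) in every split product.
The next lemma shows that the kernel does much better when the levels are well separated.

\begin{lemma} \label{lem:sum}
Let \(\hat z\) be the sum of medium-precision numbers \(z_1,\ldots,z_k\), computed as in Section~\ref{subsec:model} without overflow or underflow, where \(k\um\leq1/4\).
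Let \(g\) be a power of two, and let \(I\) be a set of indices such that \(z_l\in g\mathbb Z\) for \(l\in I\) and \(\sum_{l\in I}\abs{z_l}<g/\um\).
Put
\[
    T:=\sum_{l\in I}z_l,\qquad\lambda:=\sum_{l\notin I}\abs{z_l}.
\]
\begin{enumerate}
\item[(i)] If \(\lambda\leq g\um/6\), then \(\hat z=T\) when \(T\neq0\), and \(\abs{\hat z}\leq4\lambda/3\) when \(T=0\).
\item[(ii)] If \(\lambda<g\), all \(z_l\) are nonnegative, and all adders are truncating, then \(T\leq\hat z\leq T+\lambda\).
\end{enumerate}
\end{lemma}

\begin{proof}
For a node \(v\), let \(\hat z_v\) be its computed value and \(k_v\) the number of leaves in its subtree.
Let \(T_v\) and \(\lambda_v\) be the contributions of these leaves to \(T\) and \(\lambda\).
Each \(T_v\) is a multiple of \(g\) of modulus less than \(g/\um\), and hence is a medium-precision number.

For (i), we prove by induction that
\begin{equation} \label{eq:invariant}
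    \hat z_v=T_v\quad\text{if }T_v\neq0,\qquad
    \abs{\hat z_v}\leq(1+\um)^{k_v-1}\lambda_v\quad\text{if }T_v=0.
\end{equation}
This implies (i), since \((1+\um)^k\leq\exp(1/4)<4/3\).
It is clear at the leaves.
At an internal node \(v\), call a child \(v'\) \emph{large} if \(T_{v'}\neq0\) and \emph{small} otherwise.
By induction, the values of the large children are nonzero multiples of \(g\), of modulus less than \(g/\um\), and they add up to \(T_v\).
Since every child has at most \(k_v-1\) leaves, the moduli of the values of the small children add up to at most
\[
    \Delta:=(1+\um)^{k_v-2}\lambda_v\leq\frac43\cdot\frac{g\um}6<\frac{g\um}4.
\]

Suppose that \(v\) is a nearest adder.
If \(T_v\neq0\), then \(\abs{T_v}\geq g\), so the floating point neighbors of \(T_v\) are at distance at least \(g\um\).
The exact sum of the inputs is within \(\Delta\) of \(T_v\) and therefore rounds to \(T_v\).
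If \(T_v=0\), then \(\abs{\hat z_v}\leq(1+\um)\Delta\), as required.

Suppose that \(v\) is a truncating adder.
If it has no large child, then \(T_v=0\) and \(\abs{\hat z_v}\leq\Delta\).
Otherwise, its largest input comes from a large child, so \(g\leq2^e\leq g/(2\um)\).
By~\eqref{eq:omega}, \(g\um/4\leq\omega\leq g\).
The alignment thus leaves the large inputs unchanged and turns the small ones into zero, and \(\hat z_v=T_v\).
This proves~\eqref{eq:invariant}.

For (ii), we prove \(T_v\leq\hat z_v\leq T_v+\lambda_v\) by induction, the leaves again being clear.
The upper bound holds because truncation does not increase a nonnegative number.
Every input of \(v\) is then at most \(T+\lambda<(g/\um-g)+g=g/\um\), so \(\omega\leq g\) by~\eqref{eq:omega}.
The input from a child \(v'\) is at least \(T_{v'}\), which is a multiple of \(\omega\), and so it remains at least \(T_{v'}\) after alignment.
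The sum of the aligned inputs is therefore at least \(T_v\).
As \(T_v\) is representable, the final truncation preserves this inequality.
\end{proof}

With \(w=\beta\), it is therefore enough to pass the cyclic splits to the kernel and add the results, as in Algorithm~\ref{alg:direct}.

\begin{algorithm}[t]
\caption{Cyclic Ozaki matrix multiplication}
\label{alg:direct}
\begin{algorithmic}[1]
\REQUIRE \(X\in\mathbb F^{m\times k}\), \(Y\in\mathbb F^{k\times n}\), period \(d\geq3\)
\ENSURE \(\hat C\approx XY\)
\STATE Form the cyclic splits \(X^{(r)}\), \(Y^{(s)}\) with \(w=\beta\), and set \(\hat C\leftarrow0\)
\FOR{\(r,s=0,\ldots,d-1\)}
    \STATE Compute \(P^{(r,s)}\approx X^{(r)}Y^{(s)}\) by one call to the kernel
    \STATE \(\hat C\leftarrow\fl(\hat C+P^{(r,s)})\) in the working precision
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:direct}
Assume that the kernel follows Section~\ref{subsec:model}, that no overflow or underflow occurs in storing or multiplying the splits, and that \(k\theta^{d-2}\leq\um/6\).
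Then Algorithm~\ref{alg:direct} satisfies
\begin{equation} \label{eq:direct}
    \abs{\hat C-XY}\leq\bigl(3k\theta^{d-2}+\gamma_{d^2-1}\bigr)\abs{X}\abs{Y}.
\end{equation}
\end{theorem}

\begin{proof}
Here \(\zeta=\theta^{d-2}\).
Fix \(r,s,i,j\).
If all terms \(z_l=X^{(r)}_{il}Y^{(s)}_{lj}\) vanish, then \(P^{(r,s)}_{ij}=T^{(r,s)}_{ij}=0\).
Otherwise, take \(\tau\) and \(g\) from~\eqref{eq:leading}, and let \(I=\{l:a_l+a'_l=\tau\}\).
By~\eqref{eq:beta}, \(\sum_{l\in I}\abs{z_l}<k4^\beta g\leq g/\um\), and by~\eqref{eq:lambda}, \(\lambda\leq g\um/6\).
Lemma~\ref{lem:sum}(i) shows that either \(P^{(r,s)}_{ij}=T^{(r,s)}_{ij}\), or \(T^{(r,s)}_{ij}=0\) and \(\abs{P^{(r,s)}_{ij}}\leq4\lambda/3<g\).
In both cases, \eqref{eq:lambda} gives
\[
    \abs{P^{(r,s)}-T^{(r,s)}}\leq\tfrac43k\zeta\abs{X^{(r)}}\abs{Y^{(s)}},\qquad
    \abs{P^{(r,s)}}\leq\abs{X^{(r)}}\abs{Y^{(s)}}.
\]
By the first inequality and Lemma~\ref{lem:trunc}, \(\sum_{r,s}P^{(r,s)}\) differs from \(XY\) by at most \(\frac73k\zeta\abs{X}\abs{Y}\).
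By the second and~\eqref{eq:mass}, adding the \(d^2\) matrices in the working precision causes an error of at most \(\gamma_{d^2-1}\abs{X}\abs{Y}\).
\end{proof}

The bound~\eqref{eq:direct} contains no counterpart of \(\xi\), so the split count can be fixed in advance.

\begin{corollary} \label{cor:direct}
Let the kernel be as in Theorem~\ref{thm:direct}, let \(0<\varepsilon\leq\um\), and choose
\begin{equation} \label{eq:d}
    d=2+\left\lceil\frac{\log_2(6k/\varepsilon)}\beta\right\rceil.
\end{equation}
If \(\gamma_{d^2-1}\leq\varepsilon/2\), then Algorithm~\ref{alg:direct} satisfies~\eqref{eq:goal}.
If some \(d_0\geq1\) satisfies the normwise conditions~\eqref{eq:normwise}, then \(d\leq d_0+2\), and \(\gamma_{d^2-1}\leq\varepsilon/2\) holds automatically.
\end{corollary}

\begin{proof}
By~\eqref{eq:d}, \(k\theta^{d-2}\leq\varepsilon/6\leq\um/6\), so the first claim follows from Theorem~\ref{thm:direct}.
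Under~\eqref{eq:normwise}, \(k\theta^{d_0}\leq\varepsilon/16\), and hence \(d\leq d_0+2\).
With \(N_0=d_0(d_0+1)/2\), we have \(d^2-1\leq(d_0+1)(d_0+3)\leq8N_0\).
Since \(\kappa_{\rm sp}\geq3\), we also have \(9N_0\uw\leq\varepsilon/2\leq1/8\).
Thus \(8N_0\uw\leq1/9\) and \(\gamma_{8N_0}\leq9N_0\uw\leq\varepsilon/2\).
\end{proof}

\subsection{A linear number of products and finite exponent ranges}
\label{subsec:modular}

Lemma~\ref{lem:trunc} depends on the period only through \((d-2)w\).
We can therefore keep \(d\) constant, use wide digits, and recover the integer \(S\) in~\eqref{eq:leading} from its residues.
Furthermore, consecutive levels are \(dw\) binades apart in the data, but the kernel only has to tell them apart.
We may place them at a smaller distance \(G\), which compresses the exponent range.
The property needed from the kernel is the following.

\begin{definition} \label{def:separating}
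Let \(b,G,h\) be positive integers with \(k4^b\leq2^{G-1}\).
A kernel is \emph{\((b,G,h)\)-separating} if there is an integer \(e_0\) for which the following holds.
Consider a row and a column of length at most \(k\) with entries \(\rho_l2^{e_0+Ga_l}\) and \(\rho'_l2^{e_0+Ga'_l}\), where \(0\leq\rho_l,\rho'_l<2^b\) and \(0\leq a_l,a'_l<h\) are integers.
Their computed inner product \(P\) is zero if all \(\rho_l\rho'_l\) vanish.
Otherwise,
\begin{equation} \label{eq:separating}
    \Bigl\lvert2^{-2e_0-G\tau}P-\sum_{a_l+a'_l=\tau}\rho_l\rho'_l\Bigr\rvert<\frac12,
    \qquad\tau=\max_{\rho_l\rho'_l\neq0}(a_l+a'_l).
\end{equation}
\end{definition}

\begin{lemma} \label{lem:separating}
A kernel is \((b,G,h)\)-separating in each of the following cases.
\begin{enumerate}
\item[(a)] It follows Section~\ref{subsec:model}, \(b=\beta\), and \(G=2M+3\).
\item[(b)] It follows Section~\ref{subsec:model} with truncating adders only, \(b=\beta\), and \(G=M+1\).
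\item[(c)] It is any routine with \(\abs{P-x\trans y}\leq\eta_0\abs{x}\trans\abs{y}\) for the operands in Definition~\ref{def:separating}, where \(k4^b\eta_0\leq1/4\) and \(k4^b\leq2^{G-2}\).
\end{enumerate}
In (a) and (b) we require, for some \(e_0\), that the normal ranges of the low and medium precisions contain, respectively,
\begin{equation} \label{eq:range}
    \bigl[2^{e_0},\,2^{e_0+G(h-1)+b}\bigr)\qquad\text{and}\qquad
    \bigl[2^{2e_0},\,2^{2e_0+2G(h-1)+M}\bigr).
\end{equation}
With an unlimited exponent range, every \(h\) is admissible.
\end{lemma}

\begin{proof}
The case in which all terms vanish is clear.
Otherwise, put \(g=2^{2e_0+G\tau}\).
The terms on level \(\tau\) are multiples of \(g\) with sum \(T\leq(k4^b-1)g\).
The remaining terms have sum \(\lambda<k4^b2^{-G}g\).
We must show that \(\abs{P-T}<g/2\).

In (a), \(\lambda<g\um/8\) and \(T>0\), so \(P=T\) by Lemma~\ref{lem:sum}(i).
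In (b), \(\lambda<g/2\), and Lemma~\ref{lem:sum}(ii) applies.
In both cases the proof of that lemma shows that all intermediate values are smaller than \(g/\um\), and \(\tau\leq2(h-1)\).
They are also multiples of \(2^{2e_0}\), since rounding and truncation preserve this property.
Hence~\eqref{eq:range} excludes overflow and underflow.
In (c), \(\lambda<g/4\), and \(\abs{P-T}\leq\lambda+\eta_0(T+\lambda)<g/4+g/4\).
\end{proof}

We say that a vector has \emph{span} at most \(W\) if multiplication by some power of two turns its entries into integers of modulus less than \(2^W\).
Every FP64 vector has span at most \(1024+1074=2098\).

For a modulus \(\pi\) and an integer \(c\neq0\), let \(\langle c\rangle_\pi\) be the representative of \(c\) modulo \(\pi\) in \(\{1,\ldots,\pi\}\), and put \(\langle0\rangle_\pi=0\).
With this choice a nonzero digit always has a positive residue, so the leading level cannot cancel.
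Algorithm~\ref{alg:modular} gives the resulting method.

\begin{algorithm}[t]
\caption{Modular cyclic Ozaki matrix multiplication}
\label{alg:modular}
\begin{algorithmic}[1]
\REQUIRE \(X\), \(Y\), period \(d\geq3\), width \(w\), moduli \(\pi_1,\ldots,\pi_\nu\) with product \(Q\), kernel parameters \(G\), \(e_0\)
\ENSURE \(\hat C\approx XY\)
\STATE Multiply each nonzero row of \(X\) and column of \(Y\) by the smallest power of two that makes it integral, and form the cyclic splits \label{line:scale}
\STATE Form \(X^{(r,\alpha)}\) from \(X^{(r)}\) by replacing each entry with digit \(c\) and level \(a\) by \(\langle c\rangle_{\pi_\alpha}2^{e_0+Ga}\); form \(Y^{(s,\alpha)}\) likewise
\FOR{\(r,s=0,\ldots,d-1\)}
    \STATE Compute \(P^{(\alpha)}\approx X^{(r,\alpha)}Y^{(s,\alpha)}\) by the kernel for \(\alpha=1,\ldots,\nu\), and set \(T^{(r,s)}\leftarrow0\)
    \FOR{all \((i,j)\) with \(P^{(1)}_{ij}\neq0\)}
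        \STATE \(\tau\leftarrow\bigl\lfloor G^{-1}\log_2(2^{1-2e_0}P^{(1)}_{ij})\bigr\rfloor\) \label{line:level}
        \STATE \(S_\alpha\leftarrow\) the integer nearest to \(2^{-2e_0-G\tau}P^{(\alpha)}_{ij}\), for \(\alpha=1,\ldots,\nu\) \label{line:round}
        \STATE Find the integer \(S\in[-Q/2,Q/2)\) with \(S\equiv S_\alpha\pmod{\pi_\alpha}\) for all \(\alpha\) \label{line:crt}
        \STATE \(T^{(r,s)}_{ij}\leftarrow S2^{w(r+s+d\tau)}\), stored as an integer and an exponent
    \ENDFOR
\ENDFOR
\STATE Undo the scaling, round each \(T^{(r,s)}\) to precision \(\ua\), and add the results in that precision to obtain \(\hat C\)
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:modular}
Assume that the kernel is \((b,G,h)\)-separating and that the rows of \(X\) and the columns of \(Y\) have span at most \(hdw\).
Let \(\pi_1,\ldots,\pi_\nu<2^b\) be pairwise coprime with product \(Q\geq2k4^w\).
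Then Algorithm~\ref{alg:modular} calls the kernel \(d^2\nu\) times and satisfies
\begin{equation} \label{eq:modular}
    \abs{\hat C-XY}\leq\bigl(k2^{-(d-2)w}+\ga_{d^2}\bigr)\abs{X}\abs{Y}.
\end{equation}
Moreover, \(\hat C\) does not depend on the order of summation or on the rounding errors in the kernel.
\end{theorem}

\begin{proof}
The bound is invariant under row scaling of \(X\) and column scaling of \(Y\), so we may work with the matrices produced in Line~\ref{line:scale}.
Their nonzero digits have positions \(0\leq e<hd\), and hence levels in \(\{0,\ldots,h-1\}\).
Definition~\ref{def:separating} thus applies to every call.

Fix \(r,s,i,j\), with the notation of~\eqref{eq:digits}.
If all \(c_lc'_l\) vanish, then \(P^{(1)}_{ij}=0\), and the algorithm correctly leaves \(T^{(r,s)}_{ij}=0\).
Otherwise, a residue vanishes exactly when its digit does.
For every \(\alpha\), the level in~\eqref{eq:separating} is therefore the level \(\tau\) of~\eqref{eq:leading}, and the sum in~\eqref{eq:separating} is
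\[
    S_\alpha^*=\sum_{a_l+a'_l=\tau}\langle c_l\rangle_{\pi_\alpha}\langle c'_l\rangle_{\pi_\alpha}\in[1,\,k4^b-1].
\]
Since \(k4^b\leq2^{G-1}\), \eqref{eq:separating} gives
\[
    2^{G\tau}<2^{1-2e_0}P^{(1)}_{ij}<2^{G(\tau+1)}.
\]
Hence Line~\ref{line:level} recovers \(\tau\), and Line~\ref{line:round} returns \(S_\alpha=S_\alpha^*\).
The integer \(S\) in~\eqref{eq:leading} is congruent to \(S_\alpha^*\) modulo \(\pi_\alpha\), and \(\abs{S}<k4^w\leq Q/2\).
By the Chinese remainder theorem, Line~\ref{line:crt} recovers it.

The algorithm thus computes every leading part exactly, which proves the last assertion.
In the final step, each leading part is rounded once and takes part in at most \(d^2-1\) additions.
By~\eqref{eq:mass}, the resulting error is at most \(\ga_{d^2}\abs{X}\abs{Y}\).
Together with~\eqref{eq:trunc}, this proves~\eqref{eq:modular}.
\end{proof}

\begin{corollary} \label{cor:modular}
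Let the kernel be \((b,G,h)\)-separating with \(b\geq6\), let the rows of \(X\) and the columns of \(Y\) have span at most \(W\), and let \(0<\varepsilon<1\).
Put
\[
    w=\max\left\{\left\lceil\tfrac12\log_2(k/\varepsilon)\right\rceil,\ \left\lceil\frac W{4h}\right\rceil\right\},\qquad
    \Lambda=2w+\log_2(2k).
\]
If \(\Lambda\leq0.4\cdot2^b\), then \(16\lceil\Lambda/(b-1)\rceil\) calls to the kernel give
\[
    \abs{\hat C-XY}\leq(\varepsilon+\ga_{16})\abs{X}\abs{Y}.
\]
If \(W\leq2h\log_2(k/\varepsilon)\), then \(\Lambda\leq\log_2(8k^2/\varepsilon)\).
In particular, this bound on \(\Lambda\) is available for all \(X\) and \(Y\) when the exponent range of the kernel is unlimited.
\end{corollary}

\begin{proof}
For \(x\geq20.5\), the interval \((x,2x]\) contains more than \(3x/(5\ln x)\) primes~\cite[Corollary~3]{RS1962}.
Taking \(x=2^{b-1}\) gives more than \(0.4\cdot2^b/(b-1)\) primes in \((2^{b-1},2^b)\).
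We can therefore choose \(\nu=\lceil\Lambda/(b-1)\rceil\) of them, and their product is at least \(2^\Lambda=2k4^w\).
Now apply Theorem~\ref{thm:modular} with \(d=4\), noting that \(W\leq4hw\) and \(k4^{-w}\leq\varepsilon\).
If \(W\leq2h\log_2(k/\varepsilon)\), the first term attains the maximum in \(w\), and \(2w\leq\log_2(k/\varepsilon)+2\).
\end{proof}

\begin{remark} \label{rem:range}
For a fixed format, the number of products eventually grows with \(W\).
With \(d=3\) and moduli close to \(2^b\), it is about \(6W/(hb)\), compared with about \(2W/b\) for an exact Ozaki-II product.
The gain over Ozaki-II is thus limited by the number \(h\) of levels that the format can hold, and there is no gain for integer or FP16 operands.
If a number \(\xi>0\) as in~\eqref{eq:xi} is known, one may take \(W=\lceil\log_2(4k/(\varepsilon\xi))\rceil\).
Indeed, truncating row \(i\) toward zero to multiples of \(2^{1-W}\widetilde x_i\), and the columns likewise, gives span at most \(W\) and changes the product by at most \(4k2^{-W}\widetilde x\widetilde y\trans\leq\varepsilon\abs{X}\abs{Y}\).
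\end{remark}

\section{Cyclic splitting in block LU}
\label{sec:lu}

Let \(A\in\mathbb F^{m\times n}\) with \(m=qn_b\geq n=pn_b\).
Algorithm~\ref{alg:lu} is block LU with partial pivoting in which the trailing products use cyclic splitting.
All parameters are chosen once, for \(k=n_b\).
We write \(\Pi\) for the final row permutation and label every row by its final position.
This is harmless, because the error bounds for the products hold entry by entry.

\begin{algorithm}[t]
\caption{Block LU with cyclic Ozaki updates}
\label{alg:lu}
\begin{algorithmic}[1]
\REQUIRE \(\Acal\in\mathbb F^{m\times n}\), block size \(n_b\), fixed parameters for Algorithm~\ref{alg:direct} or~\ref{alg:modular}
\ENSURE \(\Pi\), a unit lower trapezoidal \(\LL\), and an upper triangular \(\UU\) with \(\Pi\Acal\approx\LL\UU\)
\FOR{\(i=1:p\)}
    \STATE Factorize the panel \(\Acal_{i:q,i}\) into \(\LL_{i:q,i}\UU_{i,i}\) with partial pivoting, applying the interchanges to entire rows \label{line:panel}
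    \IF{\(i<p\)}
        \STATE Solve \(\LL_{i,i}\UU_{i,i+1:p}=\Acal_{i,i+1:p}\) \label{line:solve}
        \STATE Compute \(\hat C\approx\LL_{i+1:q,i}\UU_{i,i+1:p}\) by Algorithm~\ref{alg:direct} or~\ref{alg:modular}
        \STATE \(\Acal_{i+1:q,i+1:p}\leftarrow\fl(\Acal_{i+1:q,i+1:p}-\hat C)\)
    \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both theorems of this section rest on the following lemma about a single entry.

\begin{lemma} \label{lem:entry}
Fix an entry \((r,t)\) and a partition \(I_1,\ldots,I_{\sigma+1}\) of \(\{1,\ldots,\min\{r,t\}\}\).
Let \(a_0=(\Pi A)_{rt}\), let \(a_j=\fl(a_{j-1}-c_j)\) in precision \(\ua\) for \(j=1,\ldots,\sigma\), and put \(c_{\sigma+1}=a_\sigma\).
Assume that
\begin{equation} \label{eq:local}
    \Bigl\lvert c_j-\sum_{l\in I_j}\hat L_{rl}\hat U_{lt}\Bigr\rvert\leq\eta\sum_{l\in I_j}\abs{\hat L_{rl}}\abs{\hat U_{lt}},\qquad j=1,\ldots,\sigma+1.
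\end{equation}
Then \(\abs{\Pi A-\hat L\hat U}_{rt}\leq\bigl(\eta+(1+\eta)\ga_\sigma\bigr)(\abs{\hat L}\abs{\hat U})_{rt}\).
\end{lemma}

\begin{proof}
Rounding to nearest gives \(a_{j-1}=c_j+a_j(1+\delta_j)\) with \(\abs{\delta_j}\leq\ua\).
Hence
\[
    a_0=\sum_{j=1}^{\sigma+1}c_j\prod_{i<j}(1+\delta_i),\qquad\text{so that}\qquad
    \Bigl\lvert a_0-\sum_jc_j\Bigr\rvert\leq\ga_\sigma\sum_j\abs{c_j}.
\]
Put \(H=(\abs{\hat L}\abs{\hat U})_{rt}\).
By~\eqref{eq:local}, \(\sum_j\abs{c_j}\leq(1+\eta)H\) and \(\abs{\sum_jc_j-(\hat L\hat U)_{rt}}\leq\eta H\).
The triangle inequality completes the proof.
\end{proof}

\subsection{Componentwise stability}
\label{subsec:lu}

We first consider the setting of~\cite{CM2026}, in which Lines~\ref{line:panel} and~\ref{line:solve} use Gaussian elimination and substitution in the working precision, and \(\ua=\uw\).

\begin{theorem} \label{thm:lu}
Assume that Algorithm~\ref{alg:lu} runs to completion and that the trailing products are computed in one of the following ways, with \(k=n_b\).
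\begin{enumerate}
\item[(a)] By Algorithm~\ref{alg:direct}, on a kernel that follows Section~\ref{subsec:model} without overflow or underflow.
Here \(0<\varepsilon\leq\um\), \(d\) is given by~\eqref{eq:d}, and \(\gamma_{d^2-1}\leq\varepsilon/2\).
Put \(N=d^2\) and \(\eta=\varepsilon\).
\item[(b)] By Algorithm~\ref{alg:modular}, with a kernel and moduli as in Theorem~\ref{thm:modular}.
Here \(hdw\) bounds the spans of the rows of \(\LLhat_{i+1:q,i}\) and the columns of \(\UUhat_{i,i+1:p}\); in FP64 this is automatic if \(hdw\geq2098\).
Put \(N=d^2\nu\) and \(\eta=n_b2^{-(d-2)w}+\gamma_{d^2}\).
\end{enumerate}
Then every trailing update uses \(N\) calls to the kernel and no other matrix multiplication.
For every block \((i,j)\), with \(s=\min\{i,j\}\),
\begin{equation} \label{eq:lu}
    \abs{(\Pi\Acal-\LLhat\UUhat)_{i,j}}
    \leq\Bigl((1+\gamma_{s-1})\max\{\eta,\gamma_{n_b}\}+\gamma_{s-1}\Bigr)\abs{\LLhat_{i,1:s}}\abs{\UUhat_{1:s,j}}.
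\end{equation}
In particular, if \(\eta\leq\gamma_{n_b}\), then \(\abs{\Pi A-\hat L\hat U}\leq\gamma_{n_b+p-1}\abs{\hat L}\abs{\hat U}\).
\end{theorem}

\begin{proof}
An entry \((r,t)\) of block \((i,j)\) receives \(\sigma=s-1\) trailing updates.
For \(v<s\), let \(I_v\) be the index set of the \(v\)th block, and let \(c_v\) be the corresponding entry of the \(v\)th computed trailing product.
Corollary~\ref{cor:direct} in case (a), or Theorem~\ref{thm:modular} in case (b), gives~\eqref{eq:local} for these \(v\) with the constant \(\eta\).

The updated entry then enters the \(s\)th panel factorization or the \(s\)th triangular solve.
Gaussian elimination on a panel \(B\) with \(n_b\) columns gives \(\abs{B-\hat L\hat U}\leq\gamma_{n_b}\abs{\hat L}\abs{\hat U}\) in the pivoted row order, and substitution with a triangular matrix \(L\) of order \(n_b\) gives \(\abs{B-L\hat Z}\leq\gamma_{n_b}\abs{L}\abs{\hat Z}\); see~\cite[Theorems~9.3 and~8.5]{Higham2002}.
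Thus~\eqref{eq:local} holds for \(I_s=\{(s-1)n_b+1,\ldots,\min\{r,t\}\}\) with the constant \(\gamma_{n_b}\).
Lemma~\ref{lem:entry}, applied with \(\max\{\eta,\gamma_{n_b}\}\), proves~\eqref{eq:lu}.
The last assertion follows from \((1+\gamma_{s-1})\gamma_{n_b}+\gamma_{s-1}\leq\gamma_{n_b+s-1}\).
\end{proof}

\begin{remark}
The constant in~\cite[Theorem~5]{CM2026} for block column \(s\) is at least
\[
    (1+\gamma_{s-1})\bigl((2+18\max\{s-2,0\})\varepsilon+4\gamma_{n_b}+2\gamma_{s-1}\bigr),
\]
whereas in~\eqref{eq:lu} the tolerance is not multiplied by the number of steps.
By Corollary~\ref{cor:direct}, if \(\varepsilon\leq\um\), the conditions~\eqref{eq:normwise} of the normwise result~\cite[Theorem~3]{CM2026} already imply the condition on \(\gamma_{d^2-1}\) in case (a), and then \(N\leq(d_0+2)^2\).
\end{remark}

\subsection{A bound independent of the dimensions}
\label{subsec:recursive}

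For small \(\eta\), the bound~\eqref{eq:lu} is dominated by the panels, the triangular solves, and the subtractions.
It is classical that accumulating the inner products of Gaussian elimination in higher precision removes such terms, at the price of \(O(mn^2)\) higher-precision operations.
Combining Algorithm~\ref{alg:modular} with the recursive elimination of Toledo~\cite{Toledo1997} has the same effect, while leaving the multiplications to the kernel.

Let \(n_b\) be a power of two.
Entries that are not yet final are stored and updated in precision \(\ua\), and Lines~\ref{line:panel} and~\ref{line:solve} are carried out as follows.
\begin{itemize}
\item A panel of width one is rounded to the working precision, an entry of largest modulus is moved to the top, and the other entries are divided by it.
A panel of width \(c>1\) is factorized by Algorithm~\ref{alg:lu} with block size \(c/2\), recursively.
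\item A unit triangular system of order one is solved by rounding its right-hand side to the working precision.
For order \(c>1\), we solve recursively for the first \(c/2\) rows, subtract their contribution from the other rows by one matrix product, and solve recursively for those.
\end{itemize}
All products are computed by Algorithm~\ref{alg:modular} with the same parameters.

\begin{theorem} \label{thm:lu-recursive}
Assume that this recursive version runs to completion, that all of its products satisfy the hypotheses of Theorem~\ref{thm:modular} with \(k=n_b\), and that \(n_b2^{-(d-2)w}\leq\uw\).
Put \(\sigma=p-1+\log_2n_b\).
If \(\ua=\uw\), then
\[
    \abs{\Pi A-\hat L\hat U}\leq\gamma_{\sigma+d^2+1}\abs{\hat L}\abs{\hat U}.
\]
If \(\ua\leq\uw/\max\{\sigma,d^2\}\), then
\begin{equation} \label{eq:lu-three}
    \abs{\Pi A-\hat L\hat U}\leq\gamma_3\abs{\hat L}\abs{\hat U}.
\end{equation}
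\end{theorem}

\begin{proof}
Fix \((r,t)\), and let \(\kappa=\min\{r,t\}\) lie in the \(s\)th block.
The entry first receives \(s-1\) trailing updates, whose inner index sets are the first \(s-1\) blocks.
Both recursions then bisect the \(s\)th block in the same way.
Follow the \(\log_2n_b\) bisections that lead to \(\kappa\).
If \(\kappa\) lies in the second half of the current interval, the entry receives one update, whose inner index set is the first half.
Otherwise, it receives no update at this bisection.
The entry therefore receives at most \(\sigma\) updates, and their inner index sets partition \(\{1,\ldots,\kappa-1\}\).
By Theorem~\ref{thm:modular}, each satisfies~\eqref{eq:local} with the constant \(\uw+\ga_{d^2}\).

The final value \(a\) of the entry is rounded to the working precision and, if \(r>t\), divided by \(\hat U_{tt}\).
Hence \(a=\hat L_{r\kappa}\hat U_{\kappa t}(1+\delta)(1+\delta')\) with \(\abs{\delta},\abs{\delta'}\leq\uw\).
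This is~\eqref{eq:local} for the set \(\{\kappa\}\) with the constant \(\gamma_2\).
Lemma~\ref{lem:entry} thus applies with \(\eta=\max\{\uw+\ga_{d^2},\gamma_2\}\).

If \(\ua=\uw\), then \(\eta\leq\gamma_{d^2+1}\), and \(\eta+(1+\eta)\gamma_\sigma\leq\gamma_{\sigma+d^2+1}\).
If \(\ua\leq\uw/\max\{\sigma,d^2\}\), then \(\ga_{d^2}\) and \(\ga_\sigma\) are at most \(\gamma_1\).
In that case \(\eta=\gamma_2\), and \(\gamma_2+(1+\gamma_2)\gamma_1\leq\gamma_3\).
\end{proof}

\subsection{Computational costs}

Outside the kernel, Algorithm~\ref{alg:direct} performs \(O(d)\) operations per operand entry and at most \(d^2\) additions per output entry.
In Algorithm~\ref{alg:modular}, the digits and the integers \(S\) occupy \(O(\nu)\) words of \(b\) bits.
With schoolbook arithmetic, it performs \(O(d^2\nu^2)\) operations on short integers per operand or output entry.

In both versions of block LU, a scalar product \(\hat L_{rl}\hat U_{lt}\) with \(l<\min\{r,t\}\) belongs to at most one matrix product.
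If \(N\) is the number of calls per product, the kernel therefore performs at most \(Nmn^2/2\) multiplications.
In every product, the inner dimension is at most each of the outer dimensions, so neither operand has more entries than the output.
Since an entry of \(A\) is updated at most \(p-1+\log_2n_b\) times, the products involve at most \(3(p-1+\log_2n_b)mn\) operand and output entries in total.
If the kernel admits \(n_b=n\), the recursive version thus handles only \(O(mn\log n)\) entries outside the kernel.

\section{Numerical examples}
\label{sec:examples}

The figures in this section are derived from the analysis.
We have not run experiments, and we make no claim about running times.

\subsection{A constructed example}

The following example shows that the fallback in~\cite{CM2026} is forced by the splitting, and cannot be avoided by a better rule for selecting \(d\).

\begin{proposition} \label{prop:example}
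Let \(J\geq2\) and \(n_b\geq2J-1\), and assume that no underflow occurs.
There is a matrix \(A\) of order \(2n_b\) with \(\kappa_2(A)<2\) for which block LU with a fast Ozaki update has componentwise backward error \(1\), relative to \(\abs{\hat L}\abs{\hat U}\), whenever \(d\leq2J-2\).
\end{proposition}

\begin{proof}
Put \(\delta=\theta/2\leq1/4\), and let \(e_l\) be the unit vectors of length \(n_b\).
Define
\[
    x=\sum_{r=1}^J\delta^re_r,\qquad y=\sum_{s=1}^J\delta^se_{2J-s},\qquad
    A=\begin{bmatrix}I&ye_2\trans\\e_1x\trans&I\end{bmatrix}.
\]
Then \(\norm{A-I}_2=\norm{x}_2<1/3\), so \(\kappa_2(A)<2\).
The first step makes no interchanges and gives \(\LLhat_{2,1}=e_1x\trans\) and \(\UUhat_{1,2}=ye_2\trans\) exactly.

Consider the splitting of Section~\ref{subsec:fast} when the largest remaining entry is \(\delta^r\).
The spacing of the working-precision numbers just above \(\sigma\) is \(2\theta\delta^r\).
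The entry \(\delta^r\) is a multiple of this spacing, and every other remaining entry is at most a quarter of it.
The splits are therefore \(\delta^re_r\) for \(x\) and \(\delta^se_{2J-s}\) for \(y\), with \(r,s\leq J\).
Their inner product is nonzero only for \(r=s=J\), and this pair is omitted when \(d\leq2J-2\).

The computed update is then zero, and \(\LLhat_{2,2}=\UUhat_{2,2}=I\).
The only nonzero entry of \(\abs{A-\hat L\hat U}\) is \(\delta^{2J}\), in position \((n_b+1,n_b+2)\), and the same entry of \(\abs{\hat L}\abs{\hat U}\) equals \(\delta^{2J}\).
\end{proof}

Thus, with an unlimited exponent range, the fast Ozaki scheme needs \(\Omega(n_b)\) splits in the worst case, whereas~\eqref{eq:d} is logarithmic in \(n_b/\varepsilon\).
In FP64, with \(n_b=256\) and \(\beta=8\), we may take \(J=56\), since \(\delta^{2J}=2^{-1008}\).
The fast scheme then needs \(d\geq111\), that is, at least \(6216\) products, of which \(3136\) have two nonzero factors.
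The spans in this example equal \(496\), so it is covered by the \(144\) products in the second row of Table~\ref{tab:parameters}.

\subsection{Parameters for double precision}

Take FP64 as the working precision, BF16 operands, FP32 accumulation, and \(k\leq256\), so that \(b=\beta=8\) and \(M=24\).
With \(e_0=-63\), condition~\eqref{eq:range} holds for \((G,h)=(25,5)\) and for \((G,h)=(51,3)\).
By Lemma~\ref{lem:separating}, the first pair is valid for truncating adders and the second for both types.
Table~\ref{tab:parameters} lists some resulting choices.

\begin{table}[htbp]
\centering
\caption{Parameters that guarantee \(\abs{\hat C-XY}\leq\eta\abs{X}\abs{Y}\) with BF16 operands and FP32 accumulation, for \(k\leq256\).
The finite exponent ranges of BF16 and FP32 are taken into account.}
\label{tab:parameters}
\begin{tabular}{ll|ccc|ccc}
\hline
Algorithm & Adders & \(d\) & \(w\) & \(\nu\) & Products & Span & \(\eta\)\\
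\hline
\ref{alg:direct} & either type & \(9\) & \(8\) & -- & \(81\) & \(\leq144\) & \(\gamma_{176}\)\\
\ref{alg:modular} & truncating & \(4\) & \(31\) & \(9\) & \(144\) & \(\leq620\) & \(2^{-54}+\gamma_{16}\)\\
\ref{alg:modular} & truncating & \(3\) & \(140\) & \(40\) & \(360\) & all of FP64 & \(2^{-132}+\gamma_9\)\\
\ref{alg:modular} & either type & \(5\) & \(140\) & \(40\) & \(1000\) & all of FP64 & \(2^{-412}+\gamma_{25}\)\\
\hline
\end{tabular}
\end{table}

In the first row, \(3k\theta^7\leq96\uw\) and \(96\uw+\gamma_{80}\leq\gamma_{176}\).
To stay within range, we scale the rows and columns to integers and multiply the \(r\)th split of each operand by \(2^{-63-8r}\), undoing these scalings afterward.
The entries then have the form \(c2^{-63+72a}\) with \(a\in\{0,1\}\), and all nonzero intermediate values have modulus between \(2^{-126}\) and \(2^{42}\).

In the second row, the moduli \(255\), \(254\), \(253\), \(251\), \(247\), \(241\), \(239\), \(233\), \(229\) have product greater than \(2^{71}\).
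In the last two rows, we take \(128\), \(217\), \(247\), \(253\), \(255\), and the \(35\) primes from \(71\) to \(251\).
These are pairwise coprime, their product exceeds \(2^{290}\), and \(hdw=2100\).

Every row of the table has \(\eta\leq\gamma_{256}\).
For \(n_b=256\) and the stated spans, Theorem~\ref{thm:lu} therefore gives the same backward error bound as its proof gives for native FP64 updates.
The proof of~\cite[Theorem~5]{CM2026} uses only the bound \(\gamma_{n_b}\abs{X}\abs{Y}\) for the ordinary products.
The last two rows can thus also replace the fallback in that algorithm, which retains its lower cost on well-scaled updates.

\section{Conclusion}

Componentwise accuracy in the Ozaki scheme does not require the split products to be exact.
If the digits are grouped cyclically by position, it suffices to obtain the leading level of each split product, and a floating point kernel with nearest or truncating adders provides it.
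In the absence of overflow and underflow, this gives the bound~\eqref{eq:goal} with at most two more splits than the normwise criterion of Carson and Ma, for tolerances below the unit roundoff of the accumulator.
With enough moduli, the number of products becomes linear in the number of correct bits.
Block LU is then componentwise backward stable with fixed parameters and no fallback, and a recursive version with guard bits has backward error at most \(\gamma_3\).

The method relies on the exponent field of the low-precision format.
With BF16 and FP32, it covers the whole FP64 range at a fixed cost, but that cost is several hundred products, and the adaptive schemes remain cheaper for well-scaled data.
It remains open whether the factor \(16\) in Corollary~\ref{cor:modular} can be reduced substantially.

\begin{thebibliography}{99}

\bibitem{ADFMT2025}
A.~Abdelfattah, J.~Dongarra, M.~Fasi, M.~Mikaitis, and F.~Tisseur.
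Analysis of floating-point matrix multiplication computed via integer arithmetic.
arXiv:2506.11277, 2025.

\bibitem{BCG2026}
C.~Brower, P.~Caday, and J.~Gunnels.
Providing accuracy guarantees for the fixed-point emulation of matrix multiplication.
arXiv:2611.19008, 2026.

\bibitem{CM2026}
E.~Carson and Y.~Ma.
Adaptive accuracy-driven splitting in Ozaki matrix multiplication and application to block LU factorization.
arXiv:2611.03158, 2026.

\bibitem{CM2026b}
E.~Carson and Y.~Ma.
Adaptive accuracy-driven parameter selection for the Ozaki-II scheme and its application to block LU factorization.
arXiv:2612.11504, 2026.

\bibitem{DN2015}
J.~Demmel and H.~D. Nguyen.
Parallel reproducible summation.
\emph{IEEE Trans. Comput.}, 64(7):2060--2070, 2015.

\bibitem{FHLMM2023}
M.~Fasi, N.~J. Higham, F.~Lopez, T.~Mary, and M.~Mikaitis.
Matrix multiplication in multiword arithmetic: Error analysis and application to GPU tensor cores.
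\emph{SIAM J. Sci. Comput.}, 45(1):C1--C19, 2023.

\bibitem{FHMP2021}
M.~Fasi, N.~J. Higham, M.~Mikaitis, and S.~Pranesh.
Numerical behavior of NVIDIA tensor cores.
\emph{PeerJ Comput. Sci.}, 7:e330, 2021.

\bibitem{Higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, second edition, 2002.

\bibitem{Johansson2019}
F.~Johansson.
Faster arbitrary-precision dot product and matrix multiplication.
arXiv:1901.04289, 2019.

\bibitem{Malcolm1971}
M.~A. Malcolm.
On accurate floating-point summation.
\emph{Comm. ACM}, 14(11):731--736, 1971.

\bibitem{Ozaki2020}
D.~Mukunoki, K.~Ozaki, T.~Ogita, and T.~Imamura.
DGEMM using Tensor Cores, and its accurate and reproducible versions.
In \emph{High Performance Computing}, volume 12151 of \emph{Lecture Notes in Computer Science}, pages 230--248, 2020.

\bibitem{OOY2024}
H.~Ootomo, K.~Ozaki, and R.~Yokota.
DGEMM on integer matrix multiplication unit.
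\emph{Int. J. High Perform. Comput. Appl.}, 38(4):297--313, 2024.

\bibitem{Ozaki2012}
K.~Ozaki, T.~Ogita, S.~Oishi, and S.~M. Rump.
Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications.
\emph{Numer. Algorithms}, 59(1):95--118, 2012.

\bibitem{OUI2025}
K.~Ozaki, Y.~Uchino, and T.~Imamura.
Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique.
arXiv:2504.08009, 2025.

\bibitem{RS1962}
J.~B. Rosser and L.~Schoenfeld.
Approximate formulas for some functions of prime numbers.
\emph{Illinois J. Math.}, 6:64--94, 1962.

\bibitem{SABB2026}
A.~Schwarz et al.
Guaranteed DGEMM accuracy while using reduced precision Tensor Cores through extensions of the Ozaki scheme.
In \emph{SCA/HPCAsia 2026}. ACM, 2026.
arXiv:2511.13778.

\bibitem{Toledo1997}
S.~Toledo.
Locality of reference in LU decomposition with partial pivoting.
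\emph{SIAM J. Matrix Anal. Appl.}, 18(4):1065--1081, 1997.

\bibitem{UOI2026}
Y.~Uchino, K.~Ozaki, and T.~Imamura.
Error analysis of matrix multiplication emulation using Ozaki-II scheme.
arXiv:2602.02549, 2026.

\bibitem{Yuval1976}
G.~Yuval.
An algorithm for finding all shortest paths using \(N^{2.81}\) infinite-precision multiplications.
\emph{Inform. Process. Lett.}, 4(6):155--156, 1976.

\end{thebibliography}

\end{document}
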